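# Value of Hindsight in Dynamic Games with Multiple Strategic Information Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several senders observe a Markov state and commit to causal policies for informing one receiver. No sender can monitor or punish another. We ask which outcomes survive their competition over a long horizon.

Consider a stable, stationary Gauss–Markov state with transition matrix $A$, noise covariance $\Sigma_w\succ O$ and time-invariant quadratic costs. Suppose that every sender weakly prefers an error covariance $K$ to full revelation. We show that $K$ is a limit of outcomes of $\epsilon$-Nash equilibria, with $\epsilon\to0$, whenever $O\preceq K-AKA^\top\preceq\Sigma_w$. The equilibria can be made exact if these preferences are strict and all senders strictly prefer to hide some common direction.

The lower bound means that $K$ can be produced without *hindsight*: the receiver never revises its estimate of a past state. We prove that this bound is necessary in every zero-sum game with no direction to which all senders are indifferent. It follows that the folk theorem holds for all quadratic costs if and only if $A$ is a multiple of the identity.

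We obtain parallel characterizations of $\epsilon$-equilibria for finite chains with positive transitions, continuous costs and shared randomization. There, the folk theorem holds for all costs if and only if the chain keeps its state with a fixed probability and otherwise redraws it from the stationary law.

## I. Introduction

An operator who tracks a process through self-interested sensors hopes that whatever one sensor withholds, another will find worth reporting. A platform that follows a developing story through contributors with different views relies on the same idea. Both consult the same sources many times about a state that persists. Does competition still force information out of the sources? Does the answer depend on how the state moves?

Disclosure with commitment was formulated in [2]. Its one-shot version with several senders is studied in [3]–[5], and [6] shows that zero-sum competition forces full revelation when payoffs are sufficiently nonlinear. For a single sender with quadratic costs, linear policies are optimal for Gaussian [7] and Gauss–Markov [8] states. Single-sender problems with finite Markov states are treated in [9], [10]. Dynamic competition has been analyzed in specific models by Whitmeyer [11], and by Gundogan and Bastopcu [12] for opposing senders who control the timing of updates.

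The closest work is that of Velicheti, Bastopcu and Başar [1], who introduced the multi-sender Gauss–Markov game studied here. The preferences of sender $i$ reduce to a symmetric matrix $V_i$. They construct linear equilibria whose error covariance is *stable* at every stage, meaning that $K^{1/2}V_iK^{1/2}\succeq O$ for all $i$. They leave open the description of all equilibria of the multi-stage game.

Any sender can reveal the state, so an equilibrium must leave each sender at least as well off as full revelation does. A folk theorem would say that this condition and feasibility are also sufficient. The classical proofs [13]–[15] let players react to one another's actions or commitments. Here, policies depend on the state history alone.

We determine the dynamics for which a folk theorem nevertheless holds. Our contributions are as follows.

1. For stable, stationary Gauss–Markov states with nondegenerate noise, every individually rational outcome that needs no hindsight is sustained by approximate equilibria. Under two strictness conditions, it is sustained by exact equilibria (Theorem 1). The policies are deterministic, as in [1]. For these outcomes, the matrix inequality of [1] is replaced by $Tr(V_iK)\ge0$.
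2. In nondegenerate zero-sum games, nothing else is sustainable. The limit equilibrium set is then an explicit spectrahedron (Theorem 2).
3. Every feasible error covariance of rank at least two that needs hindsight fails in some three-sender game, although all three senders strictly prefer it to full revelation (Theorem 3). The folk theorem therefore holds for all costs exactly when $A=\alpha I$ (Corollary 1).
4. Hindsight draws the same boundary for approximate equilibria when the state is a finite chain with positive transitions, costs are continuous in the belief, and the senders share randomness (Theorems 4 and 5, Corollary 2).

Several of our tools have precedents. Hiding a sequence in a short list is due to Schieler and Cuff [16], and hiding a trajectory behind its mirror image to Agarwal et al. [17]. Reference [18] shows that disclosure of past symbols defeats short keys. These works concern secrecy against an eavesdropper and have no competing senders. Our end game resembles that of [13], Lemma 4 is a form of the conservation law in [19], and Theorem 4 uses a polarization argument in the spirit of [20]. Chains closely related to those in Corollary 2 appear as an assumption in [10], [21].

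Section II gives the model. Section III constructs the equilibria, and Section IV proves the converse results. Section V treats finite chains. Section VI gives examples, and Section VII concludes.

*Notations:* We write $[m]=\{1,\dots,m\}$, $x_{[k]}=(x_1,\dots,x_k)$ and $\operatorname{av}_k=\frac1n\sum_k$. The identity and zero matrices are $I$ and $O$, and $\|\cdot\|$ is the Euclidean or operator norm. Entropy and mutual information are $H(\cdot)$ and $I(\cdot\,;\cdot)$. The positive part of a real number $z$ is $z_+$.

## II. System Model and Problem Formulation

There are $m\ge2$ senders, one receiver and $n$ stages. The state $x_k\in\mathbb R^p$ evolves as
$$x_1\sim\mathbb N(0,\Sigma_x),\qquad x_k=Ax_{k-1}+w_k,$$
with independent innovations $w_k\sim\mathbb N(0,\Sigma_w)$. We assume that $\Sigma_w\succ O$, that $A$ has spectral radius below one, and that $\Sigma_x=A\Sigma_xA^\top+\Sigma_w$.

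The senders simultaneously commit, for the whole horizon, to Borel policies $y^i_k=\eta^i_k(x_{[k]})\in\mathbb R^p$. Let $y_k$ collect the messages of stage $k$. The receiver knows the policies, observes $y_{[k]}$ and chooses an action $u_k$. Player $j$ has stage loss $\|Q_jx_k+R_ju_k\|^2$, and $R_r^\top R_r$ is invertible for the receiver $r$.

The receiver's best response is linear in $\hat x_k=\mathbb E[x_k\mid y_{[k]}]$. The expected stage cost of sender $i$ is then a constant plus $\mathbb E[\hat x_k^\top V_i\hat x_k]$, with $V_i$ symmetric [1]. Every symmetric $V_i$ occurs: take the losses $\|x-u\|^2$ for the receiver and $\|\frac12(I-V_i)x-u\|^2$ for the sender.

Let $K_k$ be the covariance of $x_k-\hat x_k$. We call $\bar K=\operatorname{av}_kK_k$ the *outcome*. Relative to full revelation, sender $i$ saves $Tr(V_i\bar K)$ per stage, which we call its *gain*. A profile is an $\epsilon$-Nash equilibrium ($\epsilon$-NE) if no sender can raise its gain by more than $\epsilon$.

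**Definition 1.** A matrix $K$ is *feasible* if it is the limit, as $n\to\infty$, of the outcomes of some profiles of the $n$-stage games. It is *sustainable* if these profiles can be taken to be $\epsilon_n$-NE with $\epsilon_n\to0$, and *exactly sustainable* if one can take $\epsilon_n=0$. It is *individually rational* (IR) if $Tr(V_iK)\ge0$ for all $i$, and *strictly IR* if all these inequalities are strict. The *folk theorem holds* in a game if every feasible IR matrix is sustainable.

By a diagonal argument, the sets of sustainable and of exactly sustainable matrices are closed. Several real vectors can be encoded in one, so a sender can always append information to its message. In particular, sustainable matrices are IR. Conversely, if all senders use the same policy, a unilateral deviation can only add information.

Since $A\hat x_{k-1}$ is an available estimate of $x_k$, every feasible $K$ satisfies $K\succeq O$ and $K-AKA^\top\preceq\Sigma_w$.

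**Definition 2.** A matrix $K$ is *hindsight-free* if it belongs to
$$\mathcal H=\{K:\ O\preceq K-AKA^\top\preceq\Sigma_w\}.$$

To explain the name, let $r_k=\mathbb E[x_{k-1}\mid y_{[k]}]-\hat x_{k-1}$ be the revision of the previous estimate.

**Lemma 1.** *For every profile and $u\in\mathbb R^p$, with $a=A^\top u$,*
$$a^\top K_{k-1}a-u^\top K_ku\le2\,(u^\top\Sigma_xu)^{1/2}\,\big(\mathbb E(a^\top r_k)^2\big)^{1/2}.$$

**Proof:** Let $\tilde x_k=x_k-\hat x_k$. We have $\mathbb E[x_k\tilde x_{k-1}^\top]=AK_{k-1}$ and $\mathbb E[\hat x_k\tilde x_{k-1}^\top]=\mathbb E[\hat x_kr_k^\top]$. Hence
$$a^\top K_{k-1}a-\mathbb E[(u^\top\hat x_k)(a^\top r_k)]=\mathbb E[(u^\top\tilde x_k)(a^\top\tilde x_{k-1})]\le\tfrac12\big(u^\top K_ku+a^\top K_{k-1}a\big).$$
Rearrange and apply the Cauchy–Schwarz inequality. ∎

Thus policies with vanishing revisions reach only points of $\mathcal H$. The policies of the next section have $r_k=0$ and reach all of $\mathcal H$.

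## III. Equilibria Without Hindsight

Fix $K\in\mathcal H$ and put $D=K-AKA^\top$, so that $K=\sum_{j\ge0}A^jD(A^\top)^j$. In this section we choose coordinates in which $\Sigma_w=I$. Then $O\preceq D\preceq I$.

### A. Mirror Policies

For $w\sim\mathbb N(0,I)$ and a radius $\rho>0$, let $\theta(\rho)=\mathbb E[\|w\|^2\,1\{\|w\|\le\rho\}]/p$.

**Lemma 2.** *There is a Borel map $\zeta:\mathbb R^p\to\mathbb R^p$ with $\|\zeta\|\le\rho$ and $\mathbb E[\zeta(w)\zeta(w)^\top]=\theta(\rho)D$ such that $w\mapsto w-2\zeta(w)$ is an involution, preserves $\mathbb N(0,I)$ and reverses the sign of $\zeta$.*

**Proof:** By the spectral theorem, $D=\sum_jc_j\Pi_j$ is a finite convex combination of orthogonal projections. Partition $[0,\rho]$ into intervals $B_j$ with $\mathbb E[\|w\|^2\,1\{\|w\|\in B_j\}]=p\,\theta(\rho)c_j$. Set $\zeta(w)=\Pi_jw$ if $\|w\|\in B_j$, and $\zeta(w)=0$ if $\|w\|>\rho$. On each sphere, the map $w-2\zeta(w)$ is an orthogonal reflection. Rotational invariance gives the covariance. ∎

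Choose one such map for each stage $k\ge2$, and let $\zeta_k$ be its value at $w_k$. We also allow $\zeta_k=w_k$. In both cases $\mathbb E\zeta_k=0$. Define
$$v_1=0,\qquad v_k=Av_{k-1}+\zeta_k,\qquad x_k'=x_k-2v_k.$$
The mirror trajectory $x'$ is driven by the reflected innovations. Hence $x_{[k]}\mapsto x'_{[k]}$ is a measure-preserving involution that reverses the sign of $v_{[k]}$.

Under the *mirror policy*, each sender reports the last entry of the lexicographically smaller of $x_{[k]}$ and $x'_{[k]}$. Taking the lexicographic minimum commutes with truncation, so the messages up to stage $k$ form that smaller trajectory. The receiver therefore knows exactly those functions of $x_{[k]}$ that are *invariant* under the involution. In particular, $\hat x_k=x_k-v_k$.

The next lemma shows that a deviation is evaluated against the entire remaining gain. For a given sender $i$, put
$$q_k=v_k^\top V_iv_k,\qquad U_k=\mathbb E\Big[\sum_{l=k}^nq_l\ \Big|\ x_{[k]}\Big].$$

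**Lemma 3.** *Let $c\ge0$. If $U_k\ge-c$ almost surely for every stage and every sender, the mirror policy is a $(c/n)$-NE. The same holds if the senders also reveal $x_n$ on an invariant event, provided that $q_n$ is set to zero on that event.*

**Proof:** Let $\beta_k$ be $1$, $0$ or $-1$ according as $x_{[k]}$ is smaller than, equal to or larger than $x'_{[k]}$. Once $\beta_k$ is nonzero, it stays constant. Fix a deviation, let $\mathcal G_k\subseteq\sigma(x_{[k]})$ be the receiver's information, and put $b_k=\mathbb E[\beta_k\mid\mathcal G_k]$ and $b_0=\beta_0=0$.

The vectors $x_k-v_k$ and $\beta_kv_k$ are invariant. The estimation error is therefore $(\beta_k-b_k)\beta_kv_k$, and the deviator's stage gain is $\mathbb E[(1-b_k^2)q_k]$. This formula also covers the modified last stage, with $\mathcal G_n$ defined without the extra revelation. Summing by parts, the deviator loses a total of
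$$\sum_k\mathbb E[b_k^2q_k]=\sum_k\mathbb E[(b_k^2-b_{k-1}^2)U_k].\tag{1}$$

Let $U$ be any integrable invariant function of $x_{[k]}$. The involution acts on each innovation separately and preserves its law, so $\bar U=\mathbb E[U\mid x_{[k-1]}]$ is also invariant. Moreover, $b_{k-1}=0$ on the invariant event $\{\beta_{k-1}=0\}$. Hence
$$\mathbb E[Ub_kb_{k-1}]=\mathbb E[U\beta_kb_{k-1}]=\mathbb E[U\beta_{k-1}b_{k-1}]=\mathbb E[\bar Ub_{k-1}^2]=\mathbb E[Ub_{k-1}^2].$$
It follows that $\mathbb E[(b_k^2-b_{k-1}^2)U]=\mathbb E[(b_k-b_{k-1})^2U]$.

Taking $U=1$ gives $\sum_k\mathbb E(b_k-b_{k-1})^2\le1$. Taking $U=U_k$, which is invariant, shows that (1) equals $\sum_k\mathbb E[(b_k-b_{k-1})^2U_k]\ge-c$. ∎

### B. Achievability

**Theorem 1.** *Let $K\in\mathcal H$ be IR.*

*(a) The $n$-stage game has an $O(\log n/n)$-NE whose outcome is within $O(\log n/n)$ of $K$.*

*(b) Suppose that $K$ is strictly IR and that*
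$$\text{some } v\in\mathbb R^p \text{ satisfies } v^\top V_iv>0\text{ for all } i.\tag{2}$$
*Then the equilibrium in (a) can be taken to be exact.*

*The implied constants depend only on the game and on $K$.*

**Proof:** Suppose that stages $k+1,\dots,N$ use Lemma 2 with radii $\rho_j$, and write $\theta_j=\theta(\rho_j)$. For $k\le l\le N$,
$$\mathbb E[v_lv_l^\top\mid x_{[k]}]=A^{l-k}v_kv_k^\top(A^\top)^{l-k}+\sum_{j=k+1}^l\theta_jA^{l-j}D(A^\top)^{l-j}.\tag{3}$$
We have $\sum_{j<h}A^jD(A^\top)^j=K-A^hK(A^\top)^h$, and $\|A^h\|$ decays geometrically. Summing (3) therefore gives a constant $C$, independent of the radii and of $k$ and $N$, with
$$\mathbb E\Big[\sum_{l=k}^Nq_l\ \Big|\ x_{[k]}\Big]\ge Tr(V_iK)\sum_{j=k+1}^N\theta_j-C\Big(\|v_k\|^2+\max_{k<j\le N}\theta_j\Big).\tag{4}$$
An empty maximum is zero. Put $c_A=\sum_{j\ge0}\|A^j\|$ and $\rho^2=4\ln n$, so that $1-\theta(\rho)=O(1/n)$. It suffices to treat large $n$, since full revelation is always an equilibrium.

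(a) Use the radius $\rho$ throughout. Then $\|v_k\|\le c_A\rho$, and (4) gives $U_k\ge-C(c_A^2\rho^2+1)$. Lemma 3 gives the equilibrium property, and (3) gives the outcome.

(b) At the last stage, take $\zeta_n=w_n$, and reveal $x_n$ unless $v_n^\top V_iv_n\ge0$ for every $i$. This event is invariant, and the modified $q_n$ is nonnegative for every sender. By (2), $q_n$ is positive when $v_n$ lies in a certain nonempty open set. Since $v_n=Av_{n-1}+w_n$ has a Gaussian conditional law, there is $c_0>0$ such that, for every sender,
$$\mathbb E[q_n\mid x_{[n-1]}]\ge c_0\quad\text{whenever }\|v_{n-1}\|\le1.$$

Fix $\delta>0$ with $2c_A\delta\le1$ and $C(4c_A^2\delta^2+\theta(\delta))\le c_0$. Let $T=\lceil c_1\rho^2\rceil$, where the constant $c_1$ is large enough that
$$T\,\theta(\delta)\min_iTr(V_iK)\ge C(c_A^2\rho^2+1).$$
Use the radius $\rho$ for $k\le n-2T$, and the radius $\delta$ for $n-2T<k<n$. We apply (4) with $N=n-1$.

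- If $k<n-T$, then $\|v_k\|\le c_A\rho$ and at least $T$ stages of radius $\delta$ remain. The choice of $T$ gives $U_k\ge0$.
- If $n-T\le k<n$, then $\|v_k\|\le c_A\delta+c_A\rho\sup_{j\ge T}\|A^j\|\le2c_A\delta$ for large $n$. In particular $\|v_{n-1}\|\le1$. Hence $U_k\ge c_0-C(4c_A^2\delta^2+\theta(\delta))\ge0$.
- Finally, $U_n=q_n\ge0$.

Lemma 3 applies with $c=0$. Only $O(\log n)$ stages differ from those in (a), and $K_k\preceq\Sigma_x$ always. The estimate on the outcome is therefore unchanged. ∎

A condition of the type (2) is needed for exact equilibria. To see this, let $s$ be a binary variable, $\mathcal F$ a $\sigma$-field and $\phi=\mathbb E[s\mid\mathcal F]$. Then
$$\mathbb E[x_k\mid\mathcal F,s]-\mathbb E[x_k\mid\mathcal F]=(s-\phi)\,d.\tag{5}$$
Here $d$ is the $\mathcal F$-measurable difference between the conditional means given $s=1$ and $s=0$. We set $d=0$ when $\phi\in\{0,1\}$.

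**Proposition 1.** *If no $v\neq0$ satisfies $v^\top V_iv\ge0$ for all $i$, then every exact NE reveals the state at every stage.*

**Proof:** Otherwise, let $k$ be the last stage with $K_k\ne O$, and take $\mathcal F=\sigma(y_{[k]})$. For some coordinate and some rational threshold, the indicator $s$ that this coordinate of $x_k$ exceeds the threshold has $0<\phi<1$ with positive probability. There, $d\neq0$. Some sender therefore has $d^\top V_id<0$ with positive probability. Appending $s$ on this event strictly raises its gain at stage $k$. All later stages were already fully revealing. ∎

## IV. Competition and the Necessity of the Hindsight Condition

### A. Delayed Disclosure

The converse rests on the following idea. If the messages teach the receiver about the past, then disclosing past values of a statistic cannot make its present value predictable. A sender who always discloses the statistic one stage late can also decide whether to release it early. That decision has no effect on the future, so the threat in Lemma 3 does not apply to it.

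**Lemma 4.** *For finite-valued random variables $s_k$ and arbitrary messages $y_k$,*
$$\sum_{k=2}^nI(s_{k-1};y_k\mid y_{[k-1]})\le\sum_{k=1}^nH(s_k\mid s_{[k-1]},y_{[k]}).$$

**Proof:** Let $h_k=H(s_{[k]}\mid y_{[k]})$ and $h_0=0$. The chain rule gives
$$h_k-h_{k-1}=H(s_k\mid s_{[k-1]},y_{[k]})-I(s_{[k-1]};y_k\mid y_{[k-1]}).$$
Sum over $k$. Then use $h_n\ge0$ and the fact that $s_{k-1}$ is a function of $s_{[k-1]}$. ∎

**Proposition 2.** *Let $\sum_iV_i=O$, $u\in\mathbb R^p$ and $a=A^\top u$. Suppose that, for some $\kappa>0$,*
$$\sum_i|v^\top V_iv|\ge\kappa\,(a^\top v)^2\quad\text{for all }v.$$
*Then every sustainable $K$ satisfies $u^\top(K-AKA^\top)u\ge0$.*

**Proof:** We may assume $a\ne0$. Consider $\epsilon_n$-NE with $\epsilon_n\to0$ and outcomes tending to $K$. Fix $c\in\mathbb R$ and define
$$s_k=1\{a^\top x_k>c\},\qquad\mathcal F_k=\sigma(y_{[k]},s_{[k-1]}),\qquad\phi_k=\mathbb E[s_k\mid\mathcal F_k].$$
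Let $g_k=(s_k-\phi_k)d_k$ be the corresponding increment in (5). Let $K'$ be the average error covariance of the estimates $\mathbb E[x_k\mid\mathcal F_k,s_k]$.

*Step 1: the deviation.* Let sender $i$ keep its equilibrium messages. At stage $k$ it appends $s_{k-1}$, and it also appends $s_k$ if $d_k^\top V_id_k<0$. Everything appended before stage $k$ is $\mathcal F_k$-measurable. The receiver thus knows exactly $\mathcal F_k$, together with $s_k$ on the stated $\mathcal F_k$-measurable event. By orthogonality, the deviator's gain is
$$Tr(V_iK')+\operatorname{av}_k\mathbb E(g_k^\top V_ig_k)_+.$$
This is at most $Tr(V_i\bar K)+\epsilon_n$. Neither $K'$ nor $g_k$ depends on $i$, so the traces cancel when we sum over $i$. Also $\sum_i(v^\top V_iv)_+=\frac12\sum_i|v^\top V_iv|$. Therefore
$$\operatorname{av}_k\mathbb E(a^\top g_k)^2\le2m\epsilon_n/\kappa\to0.\tag{6}$$

*Step 2: the statistic is predictable.* The product $(a^\top x_k-c)(s_k-\phi_k)$ is nonnegative. Conditioning on $(\mathcal F_k,s_k)$, and using $\mathbb E[s_k-\phi_k\mid\mathcal F_k]=0$, we get
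$$\mathbb E\big[|a^\top x_k-c|\,|s_k-\phi_k|\big]=\mathbb E[(a^\top g_k)(s_k-\phi_k)]\le\mathbb E|a^\top g_k|.$$
Consequently, for every $\delta>0$,
$$2\,\mathbb E[\phi_k(1-\phi_k)]=\mathbb E|s_k-\phi_k|\le\mathbb P(|a^\top x_1-c|<\delta)+\delta^{-1}\mathbb E|a^\top g_k|.$$
Average over $k$, let $n\to\infty$ using (6), and then let $\delta\to0$. Binary entropy is at most $2\sqrt{\phi(1-\phi)}$, so $\operatorname{av}_kH(s_k\mid\mathcal F_k)\to0$.

*Step 3: revisions vanish.* Put
$$\psi_n(c)=\operatorname{av}_k\mathbb E\big|\mathbb P(a^\top x_{k-1}>c\mid y_{[k]})-\mathbb P(a^\top x_{k-1}>c\mid y_{[k-1]})\big|.$$
Lemma 4 and Pinsker's inequality give $\psi_n(c)\to0$ for each $c$. Moreover,
$$\psi_n(c)\le2\min\{\mathbb P(a^\top x_1>c),\mathbb P(a^\top x_1\le c)\},$$
which is integrable in $c$. A difference of means is the integral of the difference of the tail probabilities. Dominated convergence thus yields
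$$\operatorname{av}_k\mathbb E|a^\top r_k|\le\int\psi_n(c)\,dc\to0.$$
The fourth moments of $r_k$ are uniformly bounded, so $\operatorname{av}_k\mathbb E(a^\top r_k)^2\to0$ as well. Averaging Lemma 1 over $k$ completes the proof. ∎

### B. The Equilibrium Set under Opposed Interests

**Theorem 2.** *Suppose that $\sum_iV_i=O$ and that no $v\ne0$ has $v^\top V_iv=0$ for all $i$. Then the set of sustainable matrices is*
$$\{K:\ O\preceq K-AKA^\top\preceq\Sigma_w,\quad Tr(V_iK)=0\text{ for all }i\}.$$
*It consists of full revelation alone if and only if some real linear combination of the matrices $Y_i=\sum_{j\ge0}(A^\top)^jV_iA^j$ is positive definite.*

**Proof:** Every matrix in this set is sustainable by Theorem 1(a). Conversely, let $K$ be sustainable. Feasibility gives the upper matrix inequality. The gains are nonnegative and sum to zero, so they vanish. By compactness, $\sum_i|v^\top V_iv|$ is bounded below by a positive multiple of $\|v\|^2$. Proposition 2 therefore applies to every $u$ and gives the lower inequality.

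With $D=K-AKA^\top$, we have $Tr(V_iK)=Tr(Y_iD)$. Since $\Sigma_w\succ O$, the set equals $\{O\}$ exactly when no nonzero $D\succeq O$ is orthogonal to all the $Y_i$. By separation, this holds exactly when their span meets the positive definite cone. ∎

The nondegeneracy assumption holds for generic zero-sum games with $m>p$, because $p$ generic quadratic forms on $\mathbb R^p$ have no common nonzero root.

### C. The Scope of the Folk Theorem

**Theorem 3.** *A feasible matrix $K$ is sustainable in every game in which it is IR if and only if $K\in\mathcal H$ or $\operatorname{rank}K\le1$. In all other cases, there is a three-sender game in which $K$ is strictly IR but not sustainable. If $p\ge3$, that game can be chosen to satisfy (2).*

**Proof:** Theorem 1 covers $K\in\mathcal H$. If $\operatorname{rank}K\le1$, let all senders use a common policy whose outcomes $\bar K$ tend to $K$. A deviation produces an outcome between $O$ and $\bar K$. Every limit point of such outcomes is $tK$ with $t\in[0,1]$. Since $K$ is IR, the largest benefit from deviating tends to zero.

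Now let $K\notin\mathcal H$ have rank at least two. By feasibility, it is the lower inequality that fails. Choose $u$ with $u^\top Ku<a^\top Ka=1$, where $a=A^\top u$. Choose $b$ with $b^\top Kb=1$ and $a^\top Kb=0$. With $\iota=\sqrt{-1}$, define $V_1,V_2,V_3$ by
$$v^\top V_jv=\operatorname{Re}\big(e^{2\pi\iota j/3}(a^\top v+\iota\,b^\top v)^2\big).\tag{7}$$
Then $\sum_jV_j=O$, $Tr(V_jK)=0$ and $\max_jv^\top V_jv\ge\frac12(a^\top v)^2$. By Proposition 2, $K$ is not sustainable in this game.

For $\delta>0$, the matrix $K$ is strictly IR in the game $(V_j+\delta I)_j$. An $\epsilon$-NE of that game is an $(\epsilon+\delta\,Tr\,\Sigma_x)$-NE of the game (7). If $K$ were sustainable for arbitrarily small $\delta$, a diagonal argument would make it sustainable in (7). Hence it fails for all small $\delta$. If $p\ge3$, any nonzero $v$ orthogonal to $a$ and $b$ satisfies (2) in the perturbed game. ∎

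**Corollary 1.** *The folk theorem holds for all $m\ge2$ and all quadratic costs if and only if $A=\alpha I$ for some $\alpha$. In that case, the sustainable set is*
$$\{K:\ O\preceq K\preceq\Sigma_x,\quad Tr(V_iK)\ge0\text{ for all }i\},$$
*and under (2) all its points are exactly sustainable.*

**Proof:** If $A=\alpha I$, then $\mathcal H=\{O\preceq K\preceq\Sigma_x\}$ contains all feasible matrices, and Theorem 1(a) applies. Under (2), a small multiple of $vv^\top$ is a strictly IR point of $\mathcal H$. Strictly IR points are then dense in the displayed convex set. Theorem 1(b) and closedness give the last claim.

If $A$ is not scalar, choose $v$ with $Av\notin\mathbb Rv$, and choose $v'\notin\mathbb Rv$. Reveal the state at odd stages. At even stages, reveal it modulo $\mathbb Rv$, except on a fraction $t$ of them, where $v'$ replaces $v$. This produces the feasible matrix
$$K=\frac{(1-t)\,vv^\top}{2\,v^\top\Sigma_w^{-1}v}+\frac{t\,v'v'^\top}{2\,v'^\top\Sigma_w^{-1}v'},$$
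which has rank two. Take $u$ with $u^\top v=0$ and $u^\top Av\ne0$. Then $u^\top(K-AKA^\top)u<0$ for small $t>0$, and Theorem 3 applies. ∎

## V. Finite Markov States and General Costs

We now show that the boundary is not a consequence of Gaussian noise or quadratic costs. Let $x_k$ be a stationary chain on a finite set with at least two states. Its transition matrix $P$ has positive entries, and its stationary law is $\pi$. Beliefs are row vectors, $e_x$ is the point mass at $x$, and $\mathbf 1$ is the column of ones.

Let $\mu_k$ be the law of $x_k$ given $y_{[k]}$. Sender $i$ minimizes $\operatorname{av}_k\mathbb Ef_i(\mu_k)$, where $f_i$ is continuous. Subtracting an affine function changes this cost by a constant, so we normalize $f_i(e_x)=0$ for all $x$.

As in [3], the senders share randomness. At each stage they observe a fresh sequence of independent uniform variables, which is hidden from the receiver. A policy reads the state history and finitely many of the variables observed so far. A deviator can therefore compute the other messages and still has unused randomness.

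The outcome is now the distribution $\operatorname{av}_k\operatorname{Law}(\mu_k)$. Definition 1 carries over with weak convergence, and an outcome $\tau$ is IR if $\int f_i\,d\tau\le0$ for all $i$.

**Definition 3.** A distribution $\tau$ of beliefs is *hindsight-free* if there are a random belief $\mu$ and a random stochastic matrix $M$ with
$$\mu\sim\tau,\qquad\mathbb E[M\mid\mu]=P,\qquad\mu M\sim\tau.$$

Such a $\tau$ has mean $\pi$. It is maintained by writing $P$ as an average of transition matrices and announcing which one was used. The announcement says nothing about the previous state.

### A. Achievability

With general costs, a sender may profit from partly resolving a secret. We therefore hide the true trajectory among many candidates, and occasionally discard about half of them at random. This drives any leak toward being either negligible or complete.

**Theorem 4.** *Every hindsight-free IR outcome is sustainable.*

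**Proof:** Fix positive integers $T$, $L$ and $N$. Divide the horizon into $J=\lfloor n/T\rfloor$ blocks of length $T$. The leftover stages are negligible.

*Step 1: the policy.* Let $\lambda=\min_{x,x'}P(x,x')$, and write $P=\lambda\mathbf 1\pi+(1-\lambda)P'$ with $P'$ stochastic. Generate matrices $M_k$ in each block as follows.

- Until the block has been *reset*, each stage is a reset with probability $\lambda$, and otherwise uses $M_k=P'$. Stage 1 is always a reset.
- At a reset, draw $\bar\mu_k\sim\tau$ afresh and use $M_k=\mathbf 1\bar\mu_k$.
- After the reset, draw $M_k$ from the law of $M$ given $\mu=\bar\mu_{k-1}$, and put $\bar\mu_k=\bar\mu_{k-1}M_k$.

Given these matrices, let $N$ candidate chains $x^1,\dots,x^N$ move independently according to them. Let $B$ be an independent uniform index in $[N]$. At the first stage of each block, with probability $L/J$, color the indices by fresh independent fair coins.

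Given $B$ and the entire past, $x^B_k$ has law $P(x^B_{k-1},\cdot)$, because $M_k$ has conditional mean $P$. Also $x^B_1\sim\pi$. The senders can thus realize the construction causally with $x^B_k=x_k$. On observing $x_k$, they sample the other new variables from their conditional law.

All senders announce the resets, the matrices, the candidates, the colorings, and the color of $B$ in each coloring.

*Step 2: reduction to weights.* Fix any deviation, or none. Let $\omega^j$ be the receiver's belief about $B$ just before block $j$, and let $q_j=\|\omega^j\|^2$. If the belief about $B$ at stage $k$ is $\omega$, then $\mu_k=\sum_l\omega_le_{x^l_k}$.

Beliefs about $B$ form a martingale. Within block $j$, their mean square distance from $\omega^j$ is therefore at most $\mathbb Eq_{j+1}-\mathbb Eq_j$. These bounds sum to at most one. By uniform continuity, replacing $\omega$ by $\omega^j$ changes the average cost by $o(1)$ as $n\to\infty$, uniformly over deviations.

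From the reset onward, the candidates are independent of all earlier blocks. At each such stage they are conditionally i.i.d. with law $\bar\mu_k\sim\tau$. The expected fraction of stages before a reset is at most $1/(\lambda T)$. The cost of sender $i$ is thus
$$\frac1J\sum_j\mathbb E\,\Phi_i(\omega^j)+O(1/T)+o(1),\qquad\Phi_i(\omega)=\mathbb Ef_i\Big(\sum_l\omega_le_{z_l}\Big),\tag{8}$$
where the $z_l$ are i.i.d. given $\bar\mu\sim\tau$, with law $\bar\mu$. The constant in $O(1/T)$ depends only on $\lambda$ and $\max|f_i|$.

Let $q=\|\omega\|^2$. The belief inside $\Phi_i(\omega)$ has mean square distance at most $q$ from $\bar\mu$. It has mean square distance at most $1-q$ from $e_{z_l}$ when $l$ is drawn independently from $\omega$.

For each $\delta>0$, there is $C$ with $|f_i(\nu)-f_i(\nu')|\le\delta+C\|\nu-\nu'\|^2$ for all beliefs $\nu,\nu'$. Using individual rationality and $\min\{q,1-q\}\le2q(1-q)$, we obtain
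$$\Phi_i(\omega)\ge\int f_i\,d\tau-\delta-2C\,q(1-q).\tag{9}$$

*Step 3: polarization.* Update a belief $\omega$ to $\omega'$ using only a fresh coloring and the color of $B$. Given $B=l$, we have $\omega'_l=\omega_l/W$, where the weight $W$ of that color has mean $(1+\omega_l)/2$. Jensen's inequality gives
$$\mathbb E\|\omega'\|^2=\mathbb E\,\omega'_B\ge\sum_l\frac{2\omega_l^2}{1+\omega_l}\ge\frac{2q}{1+\sqrt q}\ge q+\frac{q(1-q)}4.$$
Further information only increases the expected squared norm. Hence
$$\mathbb Eq_{j+1}-\mathbb Eq_j\ge\frac{L}{4J}\,\mathbb E[q_j(1-q_j)],$$
and so $\frac1J\sum_j\mathbb E[q_j(1-q_j)]\le4/L$. By (8) and (9), every deviation costs at least
$$\int f_i\,d\tau-\delta-8C/L-O(1/T)-o(1).$$

*Step 4: the outcome.* Without a deviation, $\omega^j$ is uniform on the surviving indices, and each coloring at most doubles its expected squared norm. Hence $\mathbb Eq_j\le(1+L/J)^J/N\le e^L/N$. Formula (8) holds for any continuous function in place of $f_i$. The outcome therefore tends to $\tau$ as $n$, $N$, $L$ and $T$ tend to infinity in this order. By Step 3, the benefit from deviating vanishes in the same limit. A diagonal choice of the parameters completes the proof. ∎

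### B. Necessity

An *edge* of the simplex is the set of beliefs supported on two given states.

**Theorem 5.** *(a) Suppose that $\sum_if_i=0$ and that, on every edge, some $f_i$ is not identically zero. Then an outcome is sustainable if and only if it is hindsight-free and IR.*

*(b) A feasible outcome is sustainable in every game in which it is IR if and only if it is hindsight-free.*

**Proof:** Theorem 4 gives sufficiency in both parts.

(a) Consider $\epsilon_n$-NE with $\epsilon_n\to0$ and outcomes tending to $\tau$. Full revelation costs zero, so each equilibrium cost is at most $\epsilon_n$, and $\tau$ is IR. The costs sum to zero, so no deviation costs less than $-m\epsilon_n$.

Let $\nu_k$ be the law of $x_k$ given $(y_{[k]},x_{[k-1]})$. Fix states $x\ne x'$. Some sender $i$ has $f_i(\nu)<0$ at some belief $\nu$ on their edge. Let this sender append $x_{k-1}$ at stage $k$. Let it also append a signal that moves $\nu_k$ to $\nu$ with probability $\min\{\nu_k(x),\nu_k(x')\}$ and otherwise reveals $x_k$.

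These signals use randomness that no equilibrium policy reads. Given $(y_{[k]},x_{[k-1]})$, the earlier ones carry no information about $x_k$. The deviation therefore costs
$$f_i(\nu)\,\operatorname{av}_k\mathbb E\min\{\nu_k(x),\nu_k(x')\}.$$
The average must then vanish, for every pair of states. This gives $\operatorname{av}_kH(x_k\mid x_{[k-1]},y_{[k]})\to0$.

Let $Z_k$ be the matrix of the joint law of $(x_{k-1},x_k)$ given $y_{[k]}$. Its column sums are $\mu_k$, and $\mathbb E[Z_k\mid y_{[k-1]}]=\operatorname{diag}(\mu_{k-1})P$. By Lemma 4 and Pinsker's inequality, the average expected distance between its row sums and $\mu_{k-1}$ vanishes.

Take $k$ uniform on $\{2,\dots,n\}$, and let $(\mu,Z)$ be a subsequential weak limit of $(\mu_{k-1},Z_k)$. Then $\mu\sim\tau$, the row sums of $Z$ equal $\mu$, and its column sums have law $\tau$. Testing against continuous functions of $\mu$ gives $\mathbb E[Z\mid\mu]=\operatorname{diag}(\mu)P$. Set $M(x,\cdot)=Z(x,\cdot)/\mu(x)$ if $\mu(x)>0$, and $M(x,\cdot)=P(x,\cdot)$ otherwise. The pair $(\mu,M)$ satisfies Definition 3.

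(b) Let $\tau$ be sustainable whenever it is IR, and put $G(\mu)=1-\|\mu\|^2$. Choose $c$ with $\int G(G-c)\,d\tau=0$. If $G$ vanishes $\tau$-almost surely, any $c$ will do. The two-sender game $f_1=-f_2=G(G-c)$ satisfies the assumptions of (a), and $\tau$ is IR in it. Hence $\tau$ is hindsight-free. ∎

**Corollary 2.** *The folk theorem holds for all $m\ge2$ and all continuous costs if and only if $P=\alpha I+(1-\alpha)\mathbf 1\pi$ for some $\alpha\in[0,1)$.*

**Proof:** By Theorem 5(b), we must decide when every feasible outcome is hindsight-free. Suppose that $P$ has the stated form. A feasible $\tau$ has mean $\pi$. Take $M=I$ with probability $\alpha$, and otherwise $M=\mathbf 1\mu'$ with an independent $\mu'\sim\tau$. This satisfies Definition 3.

Conversely, fix $x\ne x'$ and $t\in(0,1)$, and let $\nu=te_x+(1-t)e_{x'}$. Reveal the state at odd stages. At even stages, induce $\nu$ with probability $\lambda=\min_{z,z'}P(z,z')$, and reveal the state otherwise. The resulting feasible $\tau$ has an atom at $\nu$, and its other atoms are vertices.

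Let $(\mu,M)$ satisfy Definition 3 for this $\tau$, and condition on $\mu=\nu$. If $\nu M$ is a vertex, rows $x$ and $x'$ of $M$ coincide. If $\nu M=\nu$, both rows are supported on $\{x,x'\}$, and $M(x',x)\le t/(1-t)$. In either case,
$$(e_x-e_{x'})M=\gamma\,(e_x-e_{x'})\quad\text{with }\gamma\ge-t/(1-t).$$
Average over $M$ and let $t\to0$. Every $e_x-e_{x'}$ is then a left eigenvector of $P$ with a nonnegative eigenvalue. These eigenvalues coincide, because $(e_x-e_{x'})+(e_{x'}-e_{x''})=e_x-e_{x''}$. If $\alpha$ is their common value, $P-\alpha I$ has equal rows. Stationarity identifies each row as $(1-\alpha)\pi$, and positivity gives $\alpha<1$. ∎

## VI. Illustrative Examples

In both examples $p=2$, and $V_1,V_2,V_3$ are given by (7) with $a$ and $b$ the two coordinate vectors.

*1) The same senders under different dynamics.* Let $\Sigma_w=I$ and
$$A=\begin{bmatrix}0&\gamma\\0&0\end{bmatrix}.$$
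The matrices $V_j$ span the traceless symmetric matrices, so individual rationality means $K=tI$. The outcome $I/2$ is feasible for every $\gamma$, by alternating full revelation with silence.

Here $K-AKA^\top=t\operatorname{diag}(1-\gamma^2,1)$. By Theorem 2, the sustainable set is $\{tI:0\le t\le1\}$ if $|\gamma|\le1$, and $\{O\}$ if $|\gamma|>1$. The receiver's worst sustainable mean square error thus jumps from $2$ to $0$ as $|\gamma|$ crosses one, with no change in anyone's preferences.

*2) Exact equilibria that reveal almost nothing.* Let $A=\alpha I$ and $\Sigma_x=I$, and give the senders the indefinite matrices $V_j+\frac34I$. An error covariance that is stable in the sense of [1] has rank at most one. It therefore leaves the receiver at most half of the prior variance.

Condition (2) holds at $v=(1,0)^\top$, and $K=I$ is strictly IR. By Theorem 1(b), there are exact equilibria that remove only a fraction $O(\log n/n)$ of the prior variance. Their limit is also the outcome that minimizes the senders' total cost.

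## VII. Conclusion and Future Direction

Over a long horizon, committed senders can deter one another without monitoring. They tie the receiver's errors to one lasting secret, so that a leak today also exposes the future. We have shown, for Gauss–Markov states and for positive finite chains, that this sustains every individually rational outcome that needs no hindsight. In nondegenerate zero-sum games, no policies sustain anything more. The protection that competition offers a receiver therefore depends on the dynamics of the state as well as on the diversity of the sources.

Some questions remain. For a fixed game that is not zero-sum, with dynamics outside the classes of Corollaries 1 and 2, we place the sustainable set between the hindsight-free IR outcomes and the feasible IR outcomes, but we do not determine it. Unstable dynamics, time-varying costs and exact equilibria for finite chains are also not covered.
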